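\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Span}[1]{\mathrm{span}_{\R}(#1)}
\DeclareMathOperator{\st}{st}
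\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{The size of stable order ideals of perturbed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vanishing ideal of $N$ exact points has a quotient basis that is an order ideal of $N$ terms. If each point may move by $\epsilon$, one asks instead for a stable order ideal, whose terms remain linearly independent under every such perturbation. This study determines how many terms survive, up to logarithmic factors, in each fixed dimension $n\ge2$. Let $N$ be the $\epsilon$-covering number of a finite set in $\R^n$. A stable order ideal has at most $N$ terms, and we prove that there is always one with $\Omega(N/\log^{\kappa_n}N)$ terms, where $\kappa_2=1$, $\kappa_3=2$, and $\kappa_n=\binom n2$ for $n\ge4$. A logarithmic loss is unavoidable: some sets of $N$ arbitrarily well-separated points admit only $O(N/\log^{n-1}N)$ terms. The lower bound is therefore optimal for $n=2,3$. For every $n$, we prove the matching bound $\Omega(N/\log^{n-1}N)$ when the separation is sufficiently large in terms of $n$ and $N$. Finally, for fixed $n$ and rational input, gradient normalization with optimized point weights computes a stable order ideal of $\Omega(N/\log^{\kappa_n+n}N)$ terms, with a certificate of stability, in polynomial time.
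\end{abstract}

\section{Introduction}
A finite set $X\subset\R^n$ is described algebraically by its vanishing ideal $\mathcal{I}(X)$, which consists of the polynomials that are zero on $X$. The computation of bases of this ideal rests on the identity
\begin{equation}\label{eq:exact}
|\cO|=\dim_{\R}\R[x_1,\ldots,x_n]/\mathcal{I}(X)=|X|,
\end{equation}
where $\cO$ is the order ideal returned by the Buchberger--M\"oller algorithm~\cite{MB}. Thus, exact data support one term per point, wherever the points are.

For measured data, many approximate versions of this algorithm are available~\cite{AFT,Fassino,HKPP,Limbeck}. Kera~\cite{Kera} introduced gradient-weighted normalization, under which the tolerance $\epsilon$ scales with the data as a length does. This suggests that $|\cO|$ should count the points that can be distinguished at resolution $\epsilon$. However, as noted in~\cite{Kera}, what remains of Eq.~\eqref{eq:exact} in the approximate setting is only the inequality $|\cO|\le|X|$.

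The question can be posed without reference to an algorithm. Following Abbott, Fassino, and Torrente~\cite{AFT}, an order ideal is \emph{stable} if its terms stay linearly independent on the points whenever each point is moved by at most $\epsilon$. Let $\st(X,\epsilon)$ be the largest size of a stable order ideal, and let $N$ be the least number of balls of radius $\epsilon$ that cover $X$. It is easy to see that $cN^{1/n}\le\st(X,\epsilon)\le N$, where the lower bound uses the powers of one variable. We know of no better general lower bound in the literature.

In this study, we close this gap up to logarithmic factors. Let $n\ge2$ and put
\[
\kappa_2=1,\qquad \kappa_3=2,\qquad \kappa_n=\binom n2\quad(n\ge4).
\]
Our results are as follows, with constants $c,C>0$ that depend only on $n$.
\begin{itemize}
\item Every finite $X\subset\R^n$ and every $\epsilon>0$ satisfy the following counterpart of Eq.~\eqref{eq:exact} (Theorem~\ref{thm:main}):
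\[
\frac{cN}{(\log 2N)^{\kappa_n}}\le\st(X,\epsilon)\le N.
\]
The bound does not involve the diameter of $X$, and $\epsilon$ need not be small.
\item There are sets of $N$ points, with pairwise distances as large as we like, for which $\st(X,\epsilon)\le CN/(\log2N)^{n-1}$ (Theorem~\ref{thm:upper}). Hence, the first result is optimal for $n=2,3$. For every $n$, the matching lower bound holds if the pairwise distances are at least $R\epsilon$, with $R$ depending only on $n$ and $N$ (Theorem~\ref{thm:separated}).
\item For fixed $n$ and rational input, a stable order ideal with at least $cN/(\log2N)^{\kappa_n+n}$ terms can be computed and certified in polynomial time (Theorem~\ref{thm:algorithm}). The algorithm uses gradient normalization with weights on the points.
\end{itemize}

In particular, the second result limits the stable border bases of~\cite{AFT}, which require a stable order ideal of $|X|$ terms. No separation assumption can guarantee even a constant fraction of that number. The first and third results show that the loss is never more than polylogarithmic. In contrast, the usual degree-by-degree strategy can stop at three terms when $N$ terms are available (Example~\ref{ex:greedy}).

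\section{Related Work}
Stable order ideals were introduced in~\cite{AFT}. The algorithm given there, as well as that of Fassino~\cite{Fassino}, tests stability to first order in the perturbation. Liu, Li, and Zhang~\cite{LLZ} studied stable quotient bases for a special class of planar sets. In statistics, stable order ideals are the hierarchical models that are identifiable from a noisy design. Kalka and Kuhnt~\cite{KK} enumerated the inclusion-maximal ones with a first-order test. None of these methods comes with a lower bound on the size of its output of the kind proved here.

Normalization by the gradient was used for curve fitting by Taubin~\cite{Taubin} and for vanishing ideals by Kera and Hasegawa~\cite{KH}. The gradient-weighted variant~\cite{Kera,KeraKehrein} brought it to border bases. The perturbation bound of~\cite{Kera} says that the basis polynomials remain small, to first order, whereas we need the polynomials supported on $\cO$ to remain nonzero. In a different direction, Vitushkin-type inequalities~\cite{YC} bound the covering number of a hypersurface by its degree, but they depend on the diameter of the region. The Vandermonde estimates of Friedland and Yomdin~\cite{FY} concern matrices with many more terms than points.

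Several of our tools have precedents. Bounding an integral of determinants of normal vectors by B\'ezout's theorem is a step in Guth's work on the multilinear Kakeya problem~\cite{Guth}. Our version, Lemma~\ref{lem:bezout}, is the argument by which Mikhalkin~\cite{Mikhalkin} bounds volumes of coamoebas. Lemma~\ref{lem:sperner} is a quantitative form of Lov\'asz's matroid version of Sperner's lemma~\cite{Lovasz}, and part of its proof uses the volume argument of McLennan and Tourky~\cite{MT}. The Taylor series estimate in Proposition~\ref{prop:certificate} follows Duffin and Eachus~\cite{DE}, and optimizing the weights is analogous to diagonal scaling in robust control~\cite{Doyle}.

\section{Preliminaries}
Throughout, $n\ge2$, the set $X\subset\R^n$ is finite and nonempty, and $\epsilon>0$. A term is a product of powers of the indeterminates $x_1,\ldots,x_n$.

\begin{definition}
An \textbf{order ideal} is a finite set of terms that contains all divisors of its elements.
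\end{definition}

\begin{definition}
An \textbf{$\epsilon$-perturbation} of $X$ is a family $P=(\bp_\bx)_{\bx\in X}$ in $\R^n$ with $\|\bp_\bx\|\le\epsilon$. We write $g(X+P)=(g(\bx+\bp_\bx))_{\bx\in X}$. An order ideal $\cO$ is \textbf{stable} for $(X,\epsilon)$ if $g(X+P)\ne\mathbf 0$ for all nonzero $g\in\Span{\cO}$ and all $\epsilon$-perturbations $P$. The largest size of a stable order ideal is denoted by $\st(X,\epsilon)$.
\end{definition}

\begin{definition}
The \textbf{covering number} $N(X,\epsilon)$ is the least number of closed balls of radius $\epsilon$ whose union contains $X$.
\end{definition}

\begin{remark}\label{rem:basic}
An order ideal $\cO$ is unstable exactly when some nonzero $g\in\Span{\cO}$ has a real zero within distance $\epsilon$ of every point of $X$. In particular, deleting points cannot increase $\st$. Moving each point to the center of a covering ball leaves at most $N(X,\epsilon)$ distinct points, so $\st(X,\epsilon)\le N(X,\epsilon)$. Both numbers are unchanged when $X$ and $\epsilon$ are scaled together. We therefore take $\epsilon=1$ in all proofs.
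\end{remark}

\begin{definition}
For $\ba\in\mathbb{Z}_{\ge0}^n$, the \textbf{box} $\cB_\ba$ is the order ideal of all terms whose degree in $x_k$ is less than $2^{a_k}$ for each $k$. We write $A_T=\{\ba\in\mathbb{Z}_{\ge0}^n\mid a_1+\cdots+a_n=T\}$.
\end{definition}

For $\ba\in A_T$, the box $\cB_\ba$ has $2^T$ terms. Its span is invariant under translations, and it does not involve $x_k$ if $a_k=0$. The set $A_T$ is the vertex set of the edgewise triangulation of its convex hull~\cite{EG}. We denote the set of $(n-1)$-dimensional cells by $\Sigma_T$ and identify a cell with its $n$ vertices. There are $T^{n-1}$ cells, and two vertices of a cell differ by at most one in each coordinate.

We use the following two classical results.
\begin{itemize}
\item[\textbf{F1}] (Multihomogeneous B\'ezout bound~\cite{MS}.) A system of $n$ polynomial equations, each of degree at most $d_k$ in $x_k$ for every $k$, has at most $n!\,d_1\cdots d_n$ isolated solutions in $\CC^n$. Hence, if $\sigma\in\Sigma_T$ and $g_\ba$ is supported on $\cB_\ba$, the system $g_\ba=0$ $(\ba\in\sigma)$ has at most $n!\,2^{T+n}$ isolated solutions.
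\item[\textbf{F2}] (Remez inequality of Brudnyi and Ganzburg~\cite{BG}.) If $K\subset\R^n$ is a convex body, $E\subset K$ has positive measure, and $p$ is a real polynomial of degree at most $k$, then $\sup_K|p|\le(4n\vol K/\vol E)^k\sup_E|p|$.
\end{itemize}

\paragraph{Other notation} Norms are Euclidean, and logarithms are to base two except for $\ln$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The standard basis is $\be_1,\ldots,\be_n$, and $\one=(1,\ldots,1)$. A complex variable is written $\zeta=s+it$, and subscripts $s,t$ denote partial derivatives. We put $Q(r)=\{\zeta\mid |s|,|t|\le r\}$, and $\avg_Q$ is the mean over $Q$ with respect to area.

\section{Stable order ideals and covering numbers}
Approximate Buchberger--M\"oller algorithms usually add terms in order of degree. The following example shows that this cannot give an order ideal of nearly maximum size, even with an exact test of stability.

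\begin{example}\label{ex:greedy}
Fix $N\ge4$ and $\epsilon=1$. For large $h$, put $L=h^{7/4}$ and
\[
X=\{(t,\,t+t^2/L)\mid t=h,2h,\ldots,Nh\}.
\]
The order ideal $\{1,x,\ldots,x^{N-1}\}$ is stable. So is $\{1,x,y\}$, because the second point is at distance of order $h^2/L\to\infty$ from the chord through its neighbors. However, the polynomials
\[
y-x-x^2/L,\qquad y-x-xy/L,\qquad y-x-y^2/L
\]
have values $O(h^3/L^2)=o(1)$ on $X$, and their $y$-derivatives are $1+o(1)$ near $X$. Each has a zero within distance one of every point, so no term can be added to $\{1,x,y\}$.
\end{example}

We instead consider all the boxes of a given size $2^T$ at once. If none is stable, each provides a hypersurface that passes near all the points. Any $n$ of these hypersurfaces may be nearly tangent, so B\'ezout's theorem does not apply directly. However, their normal directions must turn as $\ba$ ranges over $A_T$, and this forces enough transversality on average.

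\subsection{The phase gradient of a polynomial}
A real zero can be isolated, and then it has no normal direction. We use the following substitute.

\begin{definition}
The \textbf{phase gradient} of a nonzero $g\in\CC[x_1,\ldots,x_n]$ at $\bz\in\CC^n$ is
\[
\xi_g(\bz)=\im\frac{\nabla g(\bz)}{g(\bz)}\in\R^n,
\]
with $\xi_g(\bz)=\mathbf 0$ if $g(\bz)=0$. On $\R^n$, it is the gradient of $\arg g$.
\end{definition}

\begin{lemma}\label{lem:bezout}
Let $\sigma\in\Sigma_T$, and let $g_\ba$ $(\ba\in\sigma)$ be nonzero complex polynomials supported on $\cB_\ba$. Then,
\[
\int_{\R^n}\bigl|\det(\xi_{g_\ba}(\by))_{\ba\in\sigma}\bigr|\,d\by\le\pi^nn!\,2^{T+n}.
\]
\end{lemma}
\begin{proof}
Away from the zeros of the $g_\ba$, the integrand is the absolute Jacobian of the map $\by\mapsto(\arg g_\ba(\by))_{\ba\in\sigma}\in(\R/\pi\mathbb Z)^n$. A preimage of $(\theta_\ba)$ solves the real polynomial system $\im(e^{-i\theta_\ba}g_\ba(\by))=0$, which has the same supports. At this point, the gradients of the equations are $\pm|g_\ba|\,\xi_{g_\ba}$. Thus, a preimage with nonzero Jacobian is a nondegenerate solution and is isolated in $\CC^n$. The claim follows from \textbf{F1} and the area formula.
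\end{proof}

Next, we show that the phase must vary near a zero, at a rate that does not depend on the degree. We begin with one variable.

\begin{lemma}\label{lem:onevar}
If a nonzero $\phi\in\CC[\zeta]$ has a zero in $Q(1)$, then $\int_{Q(2)}|\im(\phi'/\phi)|\ge c$.
\end{lemma}
\begin{proof}
Let $\zeta_j$ be the zeros, counted with multiplicity, and let $u=\ln|\phi|$. Then, $u_t=-\im(\phi'/\phi)$ and $\Delta u=2\pi\sum_j\delta_{\zeta_j}$. Hence, every smooth $\psi$ of compact support satisfies
\begin{equation}\label{eq:test}
2\pi\sum_j\psi_t(\zeta_j)=-\int u_t\,\Delta\psi.
\end{equation}
By mollification, this also holds if $\nabla\psi$ is only Lipschitz. It suffices to find such a $\psi$, supported in $Q(2)$, with $|\Delta\psi|\le C$ and $\sum_j\psi_t(\zeta_j)\ge1/10$.

Put $r_k=2-2^{-k}$, and let $M_k$ be the number of zeros in $Q(r_k)$. This sequence is bounded, so there is a first $k\ge0$ with $M_{k+1}\le4M_k$. Since $M_0\ge1$, we have $M:=M_k\ge4^k$. Put $\delta=1/(10M)$, and note that $r_k+\delta\le r_{k+1}$.

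Let $S$ be the set of imaginary parts of the zeros in $Q(r_k)$. Let $S'$ be the corresponding set for $Q(r_{k+1})$, together with $\R\setminus(-1,1)$. Define
\[
h_+(t)=\max\{0,\delta-\mathrm{dist}(t,S)\},\qquad h_-(t)=\min\{\delta,\mathrm{dist}(t,S')\}.
\]
We have $\int h_+\le M\delta^2\le\delta$. On $[-1,1]$, we have $h_-=\delta$ outside a set of measure at most $8M\delta+2\delta\le1$, so $\int h_-\ge\delta$. Thus, $h=h_+-\lambda h_-$ has integral zero for some $\lambda\in[0,1]$. Its primitive $H(t)=\int_{-\infty}^th$ is supported in $[-r_{k+1},r_{k+1}]$ and satisfies $|H|\le\delta$ and $|H''|\le2$.

Take a smooth $\chi:\R\to[0,1]$ that equals one on $[-r_k,r_k]$, is supported in $[-r_{k+1},r_{k+1}]$, and has $|\chi''|\le C4^k$. For $\psi=\chi(s)H(t)$, we obtain $|\Delta\psi|\le C4^k\delta+2\le C$. The derivative $\psi_t=\chi(s)h(t)$ equals $\delta$ at the zeros in $Q(r_k)$, is nonnegative at those in $Q(r_{k+1})$, and vanishes at the others. Hence, $\sum_j\psi_t(\zeta_j)\ge M\delta=1/10$.
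\end{proof}

\begin{lemma}\label{lem:nearzero}
Let $\bv$ be uniform in the unit ball of $\R^n$, and let $\zeta$ be independent and uniform in $Q(100n)$. If a nonzero real polynomial $g$ has a complex zero within distance three of $\by\in\R^n$, then $\E\|\xi_g(\by+\zeta\bv)\|\ge c$.
\end{lemma}
\begin{proof}
Put $R=50n$ and $\phi_\bv(\zeta)=g(\by+\zeta\bv)$. For almost every $\bv$, this polynomial is nonzero, and $\im(\phi_\bv'/\phi_\bv)=\bv\cdot\xi_g(\by+\zeta\bv)$. By Lemma~\ref{lem:onevar}, rescaled by $R$, it suffices to show that $\phi_\bv$ has a zero of modulus at most $R$ for at least half of the $\bv$.

This is clear if $g(\by)=0$. Otherwise, for $\bv\in\CC^n$, expand
\begin{equation}\label{eq:powersums}
-\zeta\phi_\bv'(\zeta)/\phi_\bv(\zeta)=\sum_{k\ge1}p_k(\bv)\zeta^k.
\end{equation}
Here, $p_k$ is a real homogeneous polynomial of degree $k$, and $p_k(\bv)$ is the sum of the $(-k)$-th powers of the zeros of $\phi_\bv$. If the claim fails, then $|p_k|\le dR^{-k}$ on half of the real unit ball, where $d=\deg g$. By \textbf{F2}, $|p_k|\le d(8n/R)^k$ on the whole real unit ball.

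For $\bv\in\CC^n$ with $\|\bv\|\le1$, the number $2^{-k}p_k(\bv)$ is a Fourier coefficient of $\theta\mapsto p_k(\re(e^{i\theta}\bv))$. Therefore, $|p_k(\bv)|\le d(16n/R)^k$, and the series~\eqref{eq:powersums} has radius of convergence at least $R/(16n)>3$. Then, $g$ has no complex zero within distance three of $\by$, a contradiction.
\end{proof}

\subsection{A determinantal form of Sperner's lemma}
The next lemma measures the transversality that is forced by the boxes with a missing variable.

\begin{lemma}\label{lem:sperner}
Let $T\ge1$. For $\ba\in A_T$, let $\nu_\ba\in\R^n$ be a unit vector whose $k$-th entry is zero whenever $a_k=0$. Put $D=\sum_{\sigma\in\Sigma_T}|\det(\nu_\ba)_{\ba\in\sigma}|$. Then, the following hold.
\begin{enumerate}
\item If $n=3$, then $D\ge1$.
\item If $n=2$, then $D\ge1$. If $n\ge4$, then $D\ge cT^{\,n-1-\binom n2}$.
\end{enumerate}
In all cases, $D\ge cT^{\,n-1-\kappa_n}$.
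\end{lemma}
\begin{proof}
\textit{Proof of (1).} Identify $\R^3$ with the imaginary quaternions. For unit vectors $\nu,\nu'$, put $\tau(\nu,\nu')=(\nu\nu')^2$. This is a unit quaternion with inverse $\tau(\nu',\nu)$. If $p=\nu\nu'$ and $q=\nu'\nu''$, then $pq=-\nu\nu''$, and hence
\begin{align}
|\tau(\nu,\nu')\tau(\nu',\nu'')-\tau(\nu,\nu'')|
&=|p^2q^2-(pq)^2|=|pq-qp|\notag\\
&=2\|(\nu\times\nu')\times(\nu'\times\nu'')\|=2|\det(\nu,\nu',\nu'')|.\label{eq:quaternion}
\end{align}
To an edge path in the triangulation, assign the ordered product of the $\tau(\nu_\ba,\nu_{\ba'})$ over its edges.

Along a side of the large triangle, the vectors are coplanar, so the product telescopes by Eq.~\eqref{eq:quaternion}. The corners carry $\pm\be_1,\pm\be_2,\pm\be_3$. Thus, each side has the product $(\be_k\be_l)^2=-1$, and the boundary loop has the product $-1$. This loop can be contracted to a point by pushing it across each cell once and deleting backtracks. Deleting a backtrack does not change the product. By Eq.~\eqref{eq:quaternion}, crossing $\sigma$ changes it by a quaternion of norm $2|\det(\nu_\ba)_{\ba\in\sigma}|$. The final product is $1$, so $2\le2D$.

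\textit{Proof of (2).} Order the vertices of each cell so that $\det(\ba)_{\ba\in\sigma}>0$. We claim the following identity of rational functions of $\bu$:
\begin{equation}\label{eq:fractions}
\sum_{\sigma\in\Sigma_T}\frac{\det(\nu_\ba)_{\ba\in\sigma}}{\prod_{\ba\in\sigma}\nu_\ba\cdot\bu}=\frac1{u_1\cdots u_n}.
\end{equation}
It suffices to consider generic $\bu\in\R^n$. The points $\bp_\ba=(u_k\nu_{\ba,k})_k/(\nu_\ba\cdot\bu)$ lie in the hyperplane $H$ of vectors with coordinate sum one. Extend $\ba/T\mapsto\bp_\ba$ to a piecewise linear map from the standard simplex to $H$. The linear homotopy from this map to the inclusion keeps the boundary inside the union of the coordinate hyperplanes. Thus, the degree of the map over a generic point of $H$ is one inside the simplex and zero outside. Integrating the degree gives $\sum_\sigma\det(\bp_\ba)_{\ba\in\sigma}=1$, which is Eq.~\eqref{eq:fractions}.

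For $n=2$, substitute $\bu=(1,i)$. All the denominators have modulus one, so $D\ge1$.

For $n\ge4$, let $\bu$ be a standard complex Gaussian vector, and put $m=|A_T|\le(2T)^{n-1}$. Each $|\nu_\ba\cdot\bu|^2$ is exponentially distributed with mean one. Hence, with probability at least $1/2$, we have both $\|\bu\|^2\le4n$ and $|\nu_\ba\cdot\bu|^2\ge1/(4m)$ for all $\ba$. On this event, $|u_1\cdots u_n|\le2^n$. Take absolute values in Eq.~\eqref{eq:fractions}, integrate over this event, and apply H\"older's inequality to each summand. This gives
\[
2^{-n-1}\le D\int_{1/(4m)}^\infty r^{-n/2}\,dr\le CDm^{n/2-1}\le CD\,T^{\binom n2-(n-1)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:count}
Let $T\ge1$ and $\eta>0$. For each $\ba\in A_T$, let $G_\ba$ be a random nonzero complex polynomial supported on $\cB_\ba$. Suppose that $\E\|\xi_{G_\ba}(\by)\|\ge\eta$ for all $\ba\in A_T$ and all $\by\in\R^n$ within distance one of $X$. Then,
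\[
N(X,1)\le C\eta^{-n}\,2^T\,T^{\kappa_n}.
\]
\end{proposition}
\begin{proof}
We may take the $G_\ba$ to be independent. Let $U$ be the set of real points within distance one of $X$. A maximal subset of $X$ with pairwise distances greater than one has at least $N(X,1)$ points, and the balls of radius $1/2$ around them are disjoint. Thus, $\vol U\ge cN(X,1)$.

Fix $\by\in U$, and write $\xi_\ba=\xi_{G_\ba}(\by)$. Let $\mu_\ba$ be the distribution of $\xi_\ba/\|\xi_\ba\|$ on the sphere, weighted by $\|\xi_\ba\|$. Its mass is at least $\eta$. By truncating large values of $\|\xi_\ba\|$ and normalizing, we obtain a probability measure that is at most $(2/\eta)\mu_\ba$. Draw the $\nu_\ba$ independently from these probability measures. They satisfy the hypothesis of Lemma~\ref{lem:sperner} almost surely, because $G_\ba$ does not involve $x_k$ when $a_k=0$. By independence and the homogeneity of the determinant in each column,
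\[
\sum_{\sigma\in\Sigma_T}\E\bigl|\det(\xi_\ba)_{\ba\in\sigma}\bigr|\ge(\eta/2)^n\,\E D\ge c\eta^nT^{\,n-1-\kappa_n}.
\]
Now, integrate over $\by\in U$. By Lemma~\ref{lem:bezout}, the integral of the left side is at most $CT^{n-1}2^T$.
\end{proof}

\subsection{Existence of large stable order ideals}
We are ready to prove the main theorem.

\begin{theorem}\label{thm:main}
Let $X\subset\R^n$ be finite and nonempty, $\epsilon>0$, and $N=N(X,\epsilon)$. Then,
\[
\frac{cN}{(\log2N)^{\kappa_n}}\le\st(X,\epsilon)\le N,
\]
and the lower bound is attained by a box.
\end{theorem}
\begin{proof}
The upper bound is in Remark~\ref{rem:basic}. The box $\{1\}$ is stable, so we may let $2^{T-1}$ be the largest size of a stable box. Then, $1\le T\le\log2N$. For each $\ba\in A_T$, some nonzero $g_\ba\in\Span{\cB_\ba}$ has a zero within distance one of every point of $X$. Put $G_\ba(\by)=g_\ba(\by+\zeta\bv)$, with $\zeta,\bv$ as in Lemma~\ref{lem:nearzero}. By that lemma, Proposition~\ref{prop:count} applies with $\eta=c$. Hence, $N\le C2^TT^{\kappa_n}\le C2^{T-1}(\log2N)^{\kappa_n}$.
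\end{proof}

For widely separated points, we obtain the exponent $n-1$ in every dimension. Here, the ordinary Sperner lemma suffices.

\begin{theorem}\label{thm:separated}
For all $n\ge2$ and $N\ge1$, there is a number $R=R(n,N)$ with the following property. If $X\subset\R^n$ consists of $N$ points at pairwise distances at least $R\epsilon$, then $\st(X,\epsilon)\ge cN/(\log2N)^{n-1}$.
\end{theorem}
\begin{proof}
Take $T\le\log2N$ and $g_\ba$ as in the preceding proof. For each $T$, fix a bijection $\iota:A_T\to\{1,\ldots,m\}$. Note that $m$ is bounded in terms of $n$ and $N$.

We first consider a model system. Let $\{\ba^1,\ldots,\ba^n\}$ be a cell, and let $t_j\in\cB_{\ba^j}$ be a term divisible by $x_j$. The system
\begin{equation}\label{eq:model}
t_j(\bz-\iota(\ba^j)\one)=0\qquad(j=1,\ldots,n)
\end{equation}
has the isolated solution $\bz^*=(\iota(\ba^1),\ldots,\iota(\ba^n))$. Indeed, the entries of $\bz^*$ are distinct, so near $\bz^*$ the $j$-th equation is a positive power of $z_j-z_j^*$ times a unit. Isolated complex solutions persist under small perturbations~\cite[Section~5.2]{GH}. Hence, there is $\eta\in(0,1/(2N))$ such that the system still has an isolated solution within distance one of $\bz^*$ if we add to each $t_j$ a polynomial supported on $\cB_{\ba^j}$ with coefficients of modulus at most $\eta$. There are finitely many model systems for given $n$ and $N$, so $\eta$ can be chosen to depend only on $n$ and $N$.

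Next, we choose scales at which the $g_\ba$ look like terms. For $\br\in[1,R']^n$, expand $g_\ba(\bx+\br\circ\bz)=\sum_\alpha c_\alpha\br^\alpha\bz^\alpha$, where $\circ$ is the entrywise product. Consider two nonzero coefficients $c_\alpha\br^\alpha$ and $c_\beta\br^\beta$ with $\alpha\ne\beta$. The ratio of their moduli lies in $[\eta,1/\eta]$ only if $\log\br$ lies in a slab that occupies a fraction at most $2\log(1/\eta)/\log R'$ of $[0,\log R']^n$. Over all $\bx\in X$ and $\ba\in A_T$, there are at most $Nm4^T$ slabs. For a sufficiently large $R'=R'(n,N)$, we can thus fix one $\br$ that avoids them all.

Now, $g_\ba(\bx+\br\circ\bz)$ is, up to a nonzero factor, a term $t_{\ba,\bx}\in\cB_\ba$ plus other terms of $\cB_\ba$ with coefficients of modulus at most $\eta$. It has a zero in the unit polydisc, and $\eta2^T<1$, so $t_{\ba,\bx}\ne1$.

Fix $\bx$, and label each $\ba$ with an index $k$ such that $x_k$ divides $t_{\ba,\bx}$. Then, $a_k>0$, so Sperner's lemma gives a cell $\sigma$ with all $n$ labels. Under the substitution $\by=\bx+\br\circ\bz$, the system
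\begin{equation}\label{eq:global}
g_\ba(\by-\iota(\ba)\br)=0\qquad(\ba\in\sigma)
\end{equation}
becomes a perturbation of Eq.~\eqref{eq:model} of the above kind. It therefore has an isolated solution within distance $R''=R'(m\sqrt n+1)$ of $\bx$. Choose $R>2R''$ for all $T\le\log2N$. Then, different points $\bx$ give different solutions. The system~\eqref{eq:global} depends only on $\sigma$, so \textbf{F1} yields $N\le T^{n-1}n!\,2^{T+n}$.
\end{proof}

\subsection{Necessity of the logarithmic factor}
We now construct a union of grids of all shapes for which no order ideal does substantially better than on a single grid. Fix $R>2$, $T\ge1$, and a bijection $\iota:A_T\to\{1,\ldots,m\}$. For $L>0$, $\ba\in A_T$, and $F\subset A_T$, put
\[
X_\ba=L\,\iota(\ba)\one+R\prod_{k=1}^n\{0,1,\ldots,2^{a_k}-1\},\qquad X_F=\bigcup_{\ba\in F}X_\ba.
\]

\begin{lemma}\label{lem:hook}
For sufficiently large $L$, the following holds. Let $F\subset A_T$ have $K\ge1$ elements, let $\cO$ be stable for $(X_F,1)$, and let $\ell_k$ be the number of powers of $x_k$ in $\cO$, including $1$. Then, there is $\ba^*\in F$ with $\ell_k\le2K\,2^{a_k^*}$ for all $k$.
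\end{lemma}
\begin{proof}
Otherwise, each $\ba\in F$ has an index $k=k(\ba)$ with $\ell_k>2K\,2^{a_k}$. For each index $k$ that occurs, let $\lambda_k=\max\{2^{a_k}\mid k(\ba)=k\}$, and define
\[
q_{k,\ba}(z)=\begin{cases}\prod_{j=0}^{\lambda_k-1}(z-jR)&\text{if }k(\ba)=k,\\[2pt] z^{\lambda_k+1}&\text{otherwise,}\end{cases}
\qquad
p_k(z)=L^{\lambda_k-d_k}\prod_{\ba\in F}q_{k,\ba}(z-L\,\iota(\ba)),
\]
where $d_k$ is the degree of the product. Since $d_k\le2K\lambda_k<\ell_k$, the polynomial $g=\sum_kp_k(x_k)$ belongs to $\Span{\cO}$.

As $L\to\infty$, we have, locally uniformly in $z$,
\[
p_k(L\,\iota(\ba)+z)=L^{\lambda_k-\deg q_{k,\ba}}\,(\gamma_{k,\ba}+o(1))\,q_{k,\ba}(z)
\]
with constants $\gamma_{k,\ba}\ne0$. The power of $L$ is $1$ if $k=k(\ba)$ and $1/L$ otherwise. Thus, $g(L\,\iota(\ba)\one+\bz)$ converges to a nonzero multiple of $q_{k,\ba}(z_k)$, where $k=k(\ba)$. For large $L$, it follows that $g$ has opposite signs at $\bx+\be_k$ and $\bx-\be_k$ for every $\bx\in X_\ba$. This contradicts stability. The polynomial $g$ depends only on $L$, $F$, and the map $k(\cdot)$. There are finitely many choices of the last two, so one threshold for $L$ suffices.
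\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\ge2$, $N\ge2$, $\epsilon>0$, and $R>2$, there is a set $X\subset\R^n$ of $N$ points at pairwise distances at least $R\epsilon$ such that
\[
\st(X,\epsilon)\le\frac{CN}{(\log2N)^{n-1}}.
\]
\end{theorem}
\begin{proof}
Take $L$ so large that Lemma~\ref{lem:hook} holds and different grids are at distance at least $R$. Put $C_1=n2^{n-1}$, and choose $K_0\ge1$ such that $(2n^2\log K+1)^{n-1}\le K/2$ for all $K>K_0$. We prove by induction on $K=|F|\ge1$ that every stable order ideal for $X_F$ satisfies
\begin{equation}\label{eq:induction}
|\cO|\le(K_0+C_1-C_1/K)\,2^T.
\end{equation}
For $K\le K_0$, this follows from $|\cO|\le|X_F|=K2^T$.

Let $K>K_0$, and take $\ba^*$ from Lemma~\ref{lem:hook}. Call $\ba\in F$ \emph{far} if $2^{a_k}\le2^{a_k^*}/K^{n+1}$ for some $k$, and let $F'\ni\ba^*$ consist of the remaining elements. All elements have the same coordinate sum, so each $\ba\in F'$ satisfies $|a_k-a_k^*|\le n^2\log K$ for all $k$. Hence, $|F'|\le K/2$.

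A far grid lies on at most $2^{a_k^*}/K^{n+1}$ hyperplanes orthogonal to $\be_k$, for the corresponding $k$. The product $h$ of the equations of all these hyperplanes vanishes on the far grids. Its terms divide a term $b=x_1^{b_1}\cdots x_n^{b_n}$ with $b_k\le2^{a_k^*}/K^n$. The order ideal $\cO'=\{t\mid bt\in\cO\}$, which may be empty, is stable for $X_{F'}$. Indeed, if a nonzero $g\in\Span{\cO'}$ had a zero within distance one of every point of $X_{F'}$, then $gh\in\Span{\cO}$ would have the same property for $X_F$. Counting the terms of $\cO$ that are not divisible by $b$, we obtain
\[
|\cO|-|\cO'|\le\sum_{k=1}^nb_k\prod_{l\ne k}\ell_l\le n\,\frac{(2K)^{n-1}}{K^n}\,2^T=\frac{C_1}K\,2^T.
\]
By induction, $|\cO'|\le(K_0+C_1-2C_1/K)2^T$, and Eq.~\eqref{eq:induction} follows. In particular, $\st(X_{A_T},1)\le C2^T$.

Finally, take the least $T\ge1$ with $2^T|A_T|\ge N$, and let $X$ consist of any $N$ points of $X_{A_T}$. Since $|A_T|=\binom{T+n-1}{n-1}$, we have $N\le2^{nT}$ and $N>2^{T-1}|A_{T-1}|\ge c2^TT^{n-1}$. Therefore, $\st(X,1)\le C2^T\le CN/(\log2N)^{n-1}$.
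\end{proof}

\section{Computation of stable order ideals with gradient normalization}
Theorem~\ref{thm:main} reduces the search to a few boxes, but stability is a condition on all perturbations. We replace it by a condition on gradient-normalized polynomials that involves only the given points.

\subsection{Gradient normalization with point weights}
For weights $w=(w_\bx)_{\bx\in X}$ with $w_\bx\ge0$, put $\|f(X)\|_w^2=\sum_\bx w_\bx\|f(\bx)\|^2$, where $f$ may be vector-valued. We use the same weights for $X+P$.

\begin{definition}
The weights $w$ \textbf{certify} an order ideal $\cO$ if $\|g(X)\|_w>2\epsilon\|\nabla g(X)\|_w$ for all nonzero $g\in\Span{\cO}$.
\end{definition}

With equal weights, this says that no polynomial supported on $\cO$ is $2\epsilon$-approximately vanishing under the gradient normalization of~\cite{KH}. Although the condition involves only first derivatives, it controls perturbations to all orders.

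\begin{proposition}\label{prop:certificate}
If $w$ certifies $\cO$, then every $g\in\Span{\cO}$ and every $\epsilon$-perturbation $P$ satisfy
\[
\tfrac13\|g(X)\|_w\le\|g(X+P)\|_w\le\tfrac53\|g(X)\|_w.
\]
In particular, $\cO$ is stable.
\end{proposition}
\begin{proof}
Let $\nabla^jg$ be the vector of all $n^j$ partial derivatives of order $j$. The space $\Span{\cO}$ is closed under differentiation, so induction gives $\|\nabla^jg(X)\|_w\le2^{-j}\|g(X)\|_w$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
\|g(X+P)-g(X)\|_w\le\sum_{j\ge1}\frac{\|\nabla^jg(X)\|_w}{j!}\le(\sqrt e-1)\|g(X)\|_w\le\tfrac23\|g(X)\|_w.
\]
For nonzero $g$, we have $\|g(X)\|_w>0$ by definition, which gives stability.
\end{proof}

\begin{example}
The weights cannot be omitted. Let $\epsilon=1$, and let $X$ consist of the points $3,6,\ldots,3(N-1),L$ on the first axis. For $g=x_1^2(x_1-L)$, we have $\|g(X)\|=O(L)$ and $\|\nabla g(X)\|\ge L^2$. For large $L$, equal weights thus certify at most three terms, although $\st(X,1)=N$.
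\end{example}

The condition is linear in $w$, so the weights can be optimized. Given rational $X$ and $\epsilon$, the algorithm proceeds as follows.
\begin{itemize}
\item[\textbf{S1}] Replace $X$ by $X/\epsilon$ and $\epsilon$ by one. Put $\rho=1+n+\lceil\max_{\bx\in X}\sum_k|x_k|\rceil$ and $\gamma_T=2^{-T-1}\rho^{-2^{T+1}}$.
\item[\textbf{S2}] For each $T\ge0$ with $2^T\le|X|$ and each $\ba\in A_T$, let $M_\bx$ be the matrix of the quadratic form $g(\bx)^2-4\|\nabla g(\bx)\|^2$ in the basis $\cB_\ba$. Find rational weights that attain
\begin{equation}\label{eq:sdp}
\Lambda_\ba=\max\Bigl\{\lambda_{\min}\Bigl(\sum_{\bx\in X}w_\bx M_\bx\Bigr)\Bigm|w_\bx\ge0,\ \sum_{\bx\in X}w_\bx=1\Bigr\}
\end{equation}
up to an additive error $\gamma_T$. Accept the box if the resulting matrix is positive definite.
\item[\textbf{S3}] Return a largest accepted box and its weights.
\end{itemize}

\subsection{The size of the output}
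A polynomial can have a large gradient relative to its value without having a zero nearby, as a truncated exponential series does. The next lemma shows that its phase then varies at some scale, which may be larger.

\begin{lemma}\label{lem:scales}
Let $\phi\in\CC[\zeta]$ have degree at most $d$ and no zero in the closed unit disc, and put $f=\phi'/\phi$. For every integer $J\ge0$,
\[
|f(0)|\le C\sum_{j=0}^J\avg_{Q(2^{j+3})}|\im f|+Cd\,2^{-J}.
\]
\end{lemma}
\begin{proof}
The mean value property gives $|\im f(0)|\le C\avg_{Q(8)}|\im f|$. For the real part, put $u=\ln|\phi|$, so that $f=u_s-iu_t$. Fix a smooth radial probability density $\omega$ supported in the unit disc. For $r\ge1$, put
\[
\omega_r(\zeta)=r^{-2}\,\omega\bigl((\zeta-3(r-1))/r\bigr),\qquad I_r=\int u_s\,\omega_r.
\]
Then, $I_1=\re f(0)$. Also, $|I_r|\le Cd/r$, because $|f|\le\sum_j|\zeta-\zeta_j|^{-1}$, where the $\zeta_j$ are the zeros of $\phi$.

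The $s$-marginals $m_1$ and $m_2$ of $\omega_1$ and $\omega_2$ are supported in $[-1,1]$ and $[1,5]$, respectively. Thus,
\[
\psi(\zeta)=m_1(t)\int_{-\infty}^s(m_1-m_2)
\]
is nonnegative and compactly supported. The function $\omega_1-\omega_2-\psi_s$ has integral zero on each vertical line. Hence, it equals $\chi_t$ for a smooth $\chi$, and both $\psi$ and $\chi$ are supported in $[-1,5]\times[-2,2]$. Integrating by parts and using $\Delta u\ge0$, we obtain
\[
I_1-I_2=\int u_s(\psi_s+\chi_t)=-\int\psi\,\Delta u+\int u_t(\chi_s-\psi_t)\le\int u_t(\chi_s-\psi_t).
\]
The pair $(\omega_r,\omega_{2r})$ arises from $(\omega_1,\omega_2)$ by a dilation and a real translation, so the same computation gives $I_r-I_{2r}\le C\avg_{Q(8r)}|\im f|$. Summing over $r=1,2,\ldots,2^{J-1}$ bounds $\re f(0)$ from above. Replacing $\phi(\zeta)$ by $\phi(-\zeta)$ bounds it from below.
\end{proof}

\begin{lemma}\label{lem:dual}
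Let $\epsilon=1$, $T\ge1$, and $\ba\in A_T$. If $\Lambda_\ba\le\gamma_T$, then there is a random nonzero complex polynomial $G$ supported on $\cB_\ba$ such that $\E\|\xi_G(\by)\|\ge c/T$ for all $\by\in\R^n$ within distance one of $X$.
\end{lemma}
\begin{proof}
By the minimax theorem, there is a positive semidefinite matrix $W$ of trace one with $\mathrm{tr}(WM_\bx)\le\gamma_T$ for all $\bx\in X$. Let $g\in\Span{\cB_\ba}$ have a centered Gaussian coefficient vector with covariance $W$. Then, $g\ne0$ almost surely, $\deg g<2^T$, and
\begin{equation}\label{eq:dual}
\E g(\bx)^2\le4\,\E\|\nabla g(\bx)\|^2+\gamma_T\qquad(\bx\in X).
\end{equation}
Fix $\bx\in X$. We claim that, with probability at least $1/2$, one of the following occurs:
\begin{itemize}
\item[(a)] $g$ has a complex zero within distance two of $\bx$;
\item[(b)] $g$ has no such zero, and $|\partial_kg(\bx)/g(\bx)|\ge(8n)^{-1/2}$ for some $k$.
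\end{itemize}
We use that centered, jointly Gaussian variables $U,V$ with $\E U^2\le\E V^2$ satisfy $|U|\le|V|$ with probability at least $1/2$. This holds because $V-U$ and $V+U$ have nonnegative covariance.

If $\E g(\bx)^2>2\gamma_T$, then Eq.~\eqref{eq:dual} gives $\E g(\bx)^2\le8n\,\E(\partial_kg(\bx))^2$ for some $k$, and the claim follows. Otherwise, take a coefficient $c_\alpha$ of $g$ with $\E c_\alpha^2\ge2^{-T}$. By the choice of $\gamma_T$, we have $|g(\bx)|\le\rho^{-2^T}|c_\alpha|$ with probability at least $1/2$. This inequality implies (a). Indeed, if (a) fails, factoring $g$ on complex lines through $\bx$ gives $|g(\bz)|\le(1+\|\bz-\bx\|)^{\deg g}|g(\bx)|$. Cauchy's estimate on the unit torus then gives $|c_\alpha|<\rho^{2^T}|g(\bx)|$. The claim is proved.

Let $J=T+J_0$, where $J_0$ is a large integer that depends only on $n$. Put $G(\by)=g(\by+\bu)$, where the shift $\bu$ is independent of $g$ and is drawn in one of two ways, each with probability $1/2$.
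\begin{itemize}
\item $\bu=\zeta\bv$, as in Lemma~\ref{lem:nearzero}.
\item $\bu=\bu'+\zeta\be_k$. Here, $\bu'$ is uniform in the ball of radius two in $\CC^n$, the indices $k\in\{1,\ldots,n\}$ and $j\in\{0,\ldots,J\}$ are uniform, and $\zeta$ is uniform in $Q(2^{j+3})$.
\end{itemize}
Let $\|\by-\bx\|\le1$, and condition on $g$. In case (a), Lemma~\ref{lem:nearzero} shows that the first kind of shift contributes at least $c$ to the expectation of $\|\xi_G(\by)\|$.

In case (b), let $\bz$ be uniform in the complex unit ball around $\bx$. The function $\partial_kg/g$ is holomorphic there, so the mean of $|\partial_kg(\bz)/g(\bz)|$ is at least $(8n)^{-1/2}$. Apply Lemma~\ref{lem:scales} to $\phi(\zeta)=g(\bz+\zeta\be_k)$ and average over $\bz$. If $J_0$ is large enough, the error term is at most half of $(8n)^{-1/2}$, and we obtain
\[
\sum_{j=0}^J\E_\bz\avg_{\zeta\in Q(2^{j+3})}\|\xi_g(\bz+\zeta\be_k)\|\ge c.
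\]
The density of $\by+\bu'$ is at least $4^{-n}$ times that of $\bz$. Hence, the second kind of shift contributes at least $c/(J+1)\ge c/T$. Averaging over $g$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Fix $n\ge2$. Given a finite nonempty $X\subset\mathbb{Q}^n$ and a rational $\epsilon>0$, the steps \textbf{S1--S3} compute an order ideal $\cO$ and weights $w$ with the following properties, where $N=N(X,\epsilon)$.
\begin{enumerate}
\item The weights certify $\cO$. In particular, $\cO$ is stable.
\item $|\cO|\ge cN/(\log2N)^{\kappa_n+n}\ge c\,\st(X,\epsilon)/(\log2N)^{\kappa_n+n}$.
\item The running time is polynomial in the bit length of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Proof of (1).} The matrix $\sum_\bx w_\bx M_\bx$ is positive definite exactly when $w$ certifies the box. Stability follows from Proposition~\ref{prop:certificate}.

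\textit{Proof of (2).} Call a box $\cB_\ba$ with $\ba\in A_T$ \emph{good} if $\Lambda_\ba>\gamma_T$. A good box is stable, so it has at most $N\le|X|$ terms. It is therefore examined and accepted in \textbf{S2}. The box $\{1\}$ is good. Let $2^{T-1}$ be the largest size of a good box, so that $1\le T\le\log2N$. By Lemma~\ref{lem:dual}, Proposition~\ref{prop:count} applies with $\eta=c/T$. It gives $N\le C2^TT^{\kappa_n+n}$, while $|\cO|\ge2^{T-1}$.

\textit{Proof of (3).} At most $(\log2|X|)^n$ boxes are examined. The matrices have order at most $|X|$, and their entries and $\gamma_T$ have polynomial bit length. Equation~\eqref{eq:sdp} maximizes a concave function over a simplex. This function can be evaluated to any prescribed number of bits in polynomial time, and its Lipschitz constant has polynomial bit length. The ellipsoid method thus solves the problem to accuracy $\gamma_T$ in polynomial time~\cite[Section~4.3]{GLS}. Positive definiteness is tested exactly by Gaussian elimination.
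\end{proof}

\section{Conclusion}
In this study, we proved a counterpart of the identity $|\cO|=|X|$ for perturbed points. In fixed dimension, the largest size of a stable order ideal equals the covering number up to a polylogarithmic factor. The worst case is of order $N/\log^{n-1}N$ for $n=2,3$, and also in every dimension for sufficiently separated points. For rational input, gradient normalization with point weights finds and certifies a stable order ideal in polynomial time, with $n$ more logarithms in the guarantee.

For $n\ge4$ and arbitrary separation, we have not determined the exponent; it lies between $n-1$ and $\binom n2$. The value $n-1$ would follow if the sum $D$ in Lemma~\ref{lem:sperner} were bounded below independently of $T$, as it is for $n=2,3$.

\end{document}
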